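# One Optimal Investment May Dominate Another when Wealth is Unbounded from Below

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schachermayer [S01] proved that an optimal investment exists in an arbitrage-free, locally bounded semimartingale market if the utility function $U:\mathbb R\to\mathbb R$ has reasonable asymptotic elasticity and the value is below $U(\infty)$. The optimum is taken over a closure of the admissible outcomes which depends on $U$. We show that this dependence cannot be removed. Throughout, we consider markets in which the optimal martingale measures are equivalent to the physical measure.

For every such utility function $U_1$ there is another one, $U_2$, with the following property. For any endowments $x_2<x_1$ there is a market with four bounded stocks in which the two agents have the same optimal terminal wealth. If the asymptotic elasticity of $U_1$ at $+\infty$ is positive, one bounded continuous stock suffices. If $U_1$ is exponential, jumps are necessary.

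Allowing all locally bounded price processes, we characterize the pairs $(U_1,U_2)$ for which the second optimum can dominate the first almost surely. We also characterize the pairs for which the first agent, at some common endowment, can strictly prefer the second optimum to her own. For utility functions with power tails, domination never occurs, while strict preference is possible exactly when $U_2$ has the smaller elasticity at $-\infty$.

Key words: utility maximization, incomplete markets, admissible strategies, law of one price.

## 1 Introduction

This paper examines in what sense the investment constructed by W. Schachermayer in [S01] is optimal. We begin by recalling his setting.

A *utility function* is a continuously differentiable, strictly increasing, strictly concave function $U:\mathbb R\to\mathbb R$ with $U'(-\infty)=\infty$ and $U'(\infty)=0$. We normalize $U(0)=0$. We call $U$ *reasonable* if

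$$AE_{+\infty}(U):=\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1,\qquad AE_{-\infty}(U):=\liminf_{x\to-\infty}\frac{xU'(x)}{U(x)}>1. \tag{1}$$

A *market* consists of a constant bond and a locally bounded $\mathbb R^d$-valued semimartingale $(S_t)_{0\le t\le T}$ whose set $\mathcal M^e$ of equivalent local martingale measures is not empty. The filtration satisfies the usual conditions and $\mathcal F_0$ is trivial. A strategy $H$ is *admissible* if $H\cdot S$ is bounded from below by a constant.

**Definition 1.1** ([S01, Definition 1.3]) Let $C^b_U(x)$ be the set of random variables $G$ such that $U(G)\in L^1(P)$ and $G\le x+(H\cdot S)_T$ for some admissible $H$. Let $C_U(x)$ be the set of $(-\infty,\infty]$-valued $F$ such that $U(F)$ is the $L^1(P)$-limit of a sequence $U(G_n)$ with $G_n\in C_U^b(x)$.

An *agent* is a pair $(U,x)$, with $U$ reasonable and $x\in\mathbb R$. Her problem is

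$$u(x)=\sup_{F\in C_U(x)}E[U(F)]. \tag{2}$$

We use the following parts of [S01, Theorem 2.2]. If $u(x)<U(\infty)$, then (2) has a unique maximizer $F$. The variables $U(F)$, $U'(F)$ and $FU'(F)$ are integrable, and $U'(F)$ is a multiple of the density of a local martingale measure $Q$. If $Q\sim P$, which means that $F<\infty$ a.s., then

$$X_t:=E_Q[F\mid\mathcal F_t]=x+(H\cdot S)_t \tag{3}$$

for some $S$-integrable $H$.

**Definition 1.2** A market is *regular* for $(U,x)$ if $u(x)<U(\infty)$ and the maximizer $F$ is a.s. finite.

For two agents $(U_1,x_1)$ and $(U_2,x_2)$ in a market which is regular for both, we write $u_i,F_i,Q_i,X^i$ for the corresponding objects. The agents share the measure $P$, the information and the assets.

**Definition 1.3** Agent 1 *envies* agent 2 if $x_1=x_2$, $E[U_1(F_2)^-]<\infty$ and $E[U_1(F_2)]>E[U_1(F_1)]$. Agent 2 *dominates* agent 1 if $x_2\le x_1$ and $F_2\ge F_1$ a.s., and these are not both equalities.

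Neither can happen in a complete market. Neither can happen for utility functions on $\mathbb R_+$, as in [KS99], where the domain of optimization does not depend on $U$. One might expect the same in general, since both agents use only limits of investments with a finite credit line.

This expectation fails for every reasonable $U_1$. Theorem 3.3 provides a reasonable $U_2$ and, for any $x_2<x_1$, a market regular for both agents in which $F_1=F_2$. After a translation of $U_2$, the agents start with the same endowment and the second ends with exactly $c$ more in every state, where $c>0$ is arbitrary. So the domain in (2) cannot be enlarged even by the optimal wealths which the same theorem assigns to other agents, without destroying the optimality of $F_1$.

The choice of a good class of strategies has been studied at length. For exponential utility the optimal wealth is a martingale under all martingale measures of finite entropy [D+02, KaS02]. The closest earlier work is [S03]. It shows that, for general $U$, the optimal wealth is a supermartingale under the martingale measures of finite generalized entropy, but need not be a martingale. It also exhibits paradoxical effects of the choice of strategies for a single agent. This theory was extended in [BF07, BC11, BC20], with classes of strategies that depend on $U$. Utility-dependent superreplication prices appear in [BF04], and the law of one price within the quadratic class is analyzed in [CC24]. That a process can be a uniformly integrable martingale under one equivalent martingale measure and not under another is well known [DS98]. We are not aware of an earlier example of envy or domination between two optimal solutions, or of a criterion for either.

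Section 2 gives necessary and sufficient conditions on $(U_1,U_2)$ for envy and for domination. Section 3 contains the examples, including those with continuous prices. Section 4 evaluates the conditions for standard utility functions.

## 2 The Main Results

Fix reasonable utility functions $U_1,U_2$ and put $r=U_2'/U_1'$. The letter $C$ denotes constants which may change from line to line. Points of the plane are written $f=(f_1,f_2)$ and stand for the terminal wealths of the two agents. Let

$$\Gamma_\le=\{f_1\le f_2\},\qquad \Gamma_==\{f_1=f_2\}.$$

Define the weights

$$w_i(s)=1+|U_i(s)|+(1+|s|)U_i'(s),\qquad w(f)=w_1(f_1)+w_2(f_2)+U_1(f_2)^-.$$

In a regular market $w_i(F_i)$ is integrable. On $\Gamma_\le$ the last term of $w$ is at most $w_1(f_1)$. Concavity gives

$$w_i(s)\le C(1+|s|)U_i'(s)\quad(s\le1),\qquad w_i(s)\le CU_i(s)\quad(s\ge1). \tag{4}$$

For $s\ge0$, $z\in\mathbb R$ and $L>0$ we also have

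$$sU_1'(z)\le sU_1'(-s/L)+Lw_1(z),\qquad sU_i'(-s/2)\le2|U_i(-s)|. \tag{5}$$

For the first inequality, distinguish the cases $z\ge-s/L$ and $z<-s/L$.

For a signed measure $\mu$ on $\mathbb R^2$ let $\|\mu\|=\int w\,d|\mu|$. If $\mu$ is positive and $0<\|\mu\|<\infty$, put

$$q_i(\mu)=\int U_i'(f_i)\,d\mu,\qquad a_i(\mu)=\frac1{q_i(\mu)}\int f_iU_i'(f_i)\,d\mu .$$

Thus $a_i(\mu)$ is the price of agent $i$'s payoff, computed with her own marginal utility. A *lottery on* $\Gamma$ is a nonzero finite positive measure carried by at most two points of $\Gamma$. Our conditions are the following.

- **(A)** For every $K>1$, $\displaystyle\liminf_{s\to\infty}U_2'(-Ks)/U_1'(-s)=0$.
- **(B) on $\Gamma$:** the ratio $q_2(\nu)a_1(\nu)/\|\nu\|$ is unbounded from above over the lotteries on $\Gamma$.
- **(C) on $\Gamma$:** the ratio $q_1(\nu)a_2(\nu)/\|\nu\|$ is unbounded from below over the lotteries on $\Gamma$.

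Condition (A) says that at some arbitrarily large scales agent 2 minds losses far less than agent 1. In Section 4 we rewrite (B) as an explicit growth condition. We also show there that (C) holds on $\Gamma_\le$ whenever $U_2$ is bounded from above or $U_1'(-2s)=O(U_1'(-s))$.

**Theorem 2.1 (envy)** *The following are equivalent.*

*(i) For some common endowment and some market which is regular for both agents, agent 1 envies agent 2.*

*(ii) This happens in such a market with two bounded stocks.*

*(iii) Condition (A) holds, and (C) holds on $\mathbb R^2$.*

**Theorem 2.2 (domination)** *The following are equivalent.*

*(i) For some endowments and some market which is regular for both agents, agent 2 dominates agent 1.*

*(ii) This happens with $x_2<x_1$ in such a market with four bounded stocks.*

*(iii) Condition (A) holds, and (B) and (C) hold on $\Gamma_\le$.*

The first lemma collects standard duality arguments (compare [S03, BC11]). Its part (i) will be used for both agents.

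**Lemma 2.3** *Let $F$ be real-valued with $w_1(F)\in L^1(P)$, and let $U_1'(F)$ be a multiple of the density of some $Q\in\mathcal M^e$.*

*(i) For all $x$, $u_1(x)\le E[U_1(F)+U_1'(F)(x-F)]$. Hence, if $E_Q[F]=x$ and $F\in C_{U_1}(x)$, then $F$ is optimal and the market is regular for $(U_1,x)$.*

*(ii) If (A) fails, then $E_Q[G]\le x$ for all $G\in C_{U_2}(x)$.*

*(iii) If $u_1(x)<U_1(\infty)$, the market is regular for $(U_1,x)$.*

**Proof** Admissible wealth processes are $Q$-supermartingales. Together with the tangent inequality for $U_1$ at $F$, this gives (i).

If (A) fails, there are $K,c$ with $U_1'(-s)\le cU_2'(-Ks)$ for all $s\ge0$. Take $G_n\in C^b_{U_2}(x)$ with $U_2(G_n)\to U_2(G)$ in $L^1$ and a.s. By (5) with $L=2K$,

$$G_n^-U_1'(F)\le2c|U_2(G_n)|+2Kw_1(F).$$

The right side converges in $L^1$, so Fatou's lemma gives (ii).

Condition (A) fails for the pair $(U_1,U_1)$. By (ii), all elements of $C_{U_1}(x)$ are therefore a.s. finite, which gives (iii). ∎

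**Lemma 2.4** *Let the market be regular for both agents. Suppose that $F=(F_1,F_2)$ takes values in a closed set $\Gamma$ and that $w(F)\in L^1(P)$. If (B) fails on $\Gamma$, then $E_{Q_2}[F_1]\ge x_1$. If (C) fails on $\Gamma$, then $E_{Q_1}[F_2]\le x_2$.*

**Proof** Suppose that

$$q_2(\mu)a_1(\mu)\le c\|\mu\| \tag{6}$$

for all lotteries $\mu$ on $\Gamma$. Then (6) holds for every positive $\mu$ on $\Gamma$ with $0<\|\mu\|<\infty$. Indeed, $h(f)=(f_1-a_1(\mu))U_1'(f_1)$ has integral zero. So the part of $\mu$ outside $\{h=0\}$, if it is nonzero, equals

$$\frac1{\int h^+d\mu}\iint_{h(f)>0>h(g)}\big(|h(g)|\,\delta_f+h(f)\,\delta_g\big)\,\mu(df)\,\mu(dg).$$

Hence $\mu$ is a mixture of lotteries which all have the same value of $a_1$ as $\mu$. Since $q_2$ and $\|\cdot\|$ are additive on positive measures, (6) follows.

Apply (6) to the conditional law of $F$ given $\mathcal F_t$. By (3) and Bayes' formula,

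$$X^1_t\le M_t:=c\,E_{Q_2}\big[w(F)/U_2'(F_2)\mid\mathcal F_t\big].$$

Up to its initial value, the nonnegative process $M-X^1$ is a stochastic integral of the $Q_2$-local martingale $(M,S)$. An integral of a local martingale which is bounded from below is a local martingale [AS94], hence a supermartingale. This gives $E_{Q_2}[F_1]\ge x_1$.

The second assertion follows in the same way, with the indices interchanged and the sign reversed. ∎

For the converse direction we need some more notation. The map

$$\Phi(\mu)=\int\big(U_1'(f_1),\,U_2'(f_2),\,f_1U_1'(f_1),\,f_2U_2'(f_2)\big)\,d\mu$$

is linear, and its components are bounded by $\|\mu\|$. Call a finitely supported positive $\mu$ *full* if the vectors $\Phi(\delta_f)$, $f\in\operatorname{supp}\mu$, span $\mathbb R^4$.

Under (A) there is a full measure on $\Gamma_=$. Otherwise $r$ would be a quotient of two affine functions. Being positive and continuous on $\mathbb R$, it would be constant, contrary to (A).

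For finitely supported measures put

$$c_1(\mu)=\int f_1U_2'(f_2)\,d\mu,\qquad c_2(\mu)=\int f_2U_1'(f_1)\,d\mu,$$

and let $d_1=q_2a_1-c_1$ and $d_2=c_2-q_1a_2$. For positive measures on $\Gamma_\le$ we have

$$d_1\ge q_2(a_1-a_2),\qquad d_2\ge q_1(a_1-a_2). \tag{7}$$

**Proposition 2.5** *Assume (A).*

*(i) Let $\Gamma$ be $\Gamma_=$ or $\Gamma_\le$, and let (B) and (C) hold on $\Gamma$. Let $\mu$ be a full measure on $\Gamma$ with $x_1:=a_1(\mu)>x_2:=a_2(\mu)$. Then there is a market with four bounded stocks, regular for both agents, in which $(F_1,F_2)\in\Gamma$ a.s.*

*(ii) Let (C) hold on $\mathbb R^2$, let $\mu$ be a full probability measure with $d_2(\mu)>0$, and let $\varepsilon>0$. Then there are a market with two bounded stocks, regular for $(U_2,a_2(\mu))$, and a random variable $F^\circ$ with the following properties: $U_1'(F^\circ)$ is a multiple of the density of an element of $\mathcal M^e$, and the law $\mu'$ of $(F^\circ,F_2)$ satisfies $\|\mu'-\mu\|<\varepsilon$.*

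**Proof** We prove (i) in five steps and then adapt the proof to (ii). Call a full measure on $\Gamma$ *good* if $a_1>a_2$. In Steps 1–3, $\mu$ is any good measure, and limits are taken as $k\to\infty$ with $\mu$ fixed.

*Step 1: Three sequences of small measures.*

Take lotteries as in (B) and (C), add sufficiently small multiples of $\mu$, and rescale. This gives full measures $\nu_k^1,\nu_k^2$ on $\Gamma$ with

$$\|\nu^1_k\|\to0,\quad\|\nu^2_k\|\to0,\quad(q_2a_1)(\nu^1_k)=1,\quad(q_1a_2)(\nu^2_k)=-1. \tag{8}$$

Along both sequences $q_1a_1\to0$ and $q_2a_2\to0$. Hence $q_2(a_1-a_2)\to1$ along the first and $q_1(a_1-a_2)\to1$ along the second, so both are eventually good. Since $(q_2a_1)(q_1a_2)=(q_1a_1)(q_2a_2)$, we also have

$$(q_1a_2)(\nu_k^1)\to0,\qquad(q_2a_1)(\nu_k^2)\to0. \tag{9}$$

By (A) choose $s_k\ge k$ with $U_2'(-k^2s_k)\le U_1'(-s_k)/k$, and put

$$\tau_k=\frac{\delta_{(-s_k,-s_k)}}{k\,s_k\,U_1'(-s_k)}.$$

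Then $r(-s_k)\le1/k$, and (4) gives $\|\tau_k\|\le C/k$. As $\tau_k$ sits on the diagonal, $|c_i(\tau_k)|\le\|\tau_k\|$.

*Step 2: One period.*

Since $\mu$ is full, $\Phi$ has a linear right inverse $R$ with values in the signed measures on $\operatorname{supp}\mu$. For $\theta\in\mathbb R^2$ put

$$\lambda=\mu+\tau_k-R\,\Phi(\tau_k+\theta_1\nu_k^1+\theta_2\nu_k^2).$$

Then $\Phi(\lambda+\theta_1\nu_k^1+\theta_2\nu_k^2)=\Phi(\mu)$. We determine $\theta$ from

$$\begin{aligned}c_1(\lambda)+\theta_1+\theta_2(q_2a_1)(\nu_k^2)&=(q_2a_1)(\mu),\\ c_2(\lambda)+\theta_1(q_1a_2)(\nu_k^1)-\theta_2&=(q_1a_2)(\mu).\end{aligned} \tag{10}$$

This system is affine in $\theta$. By Step 1 its coefficients converge to those of a nonsingular system with solution $(d_1(\mu),d_2(\mu))$. Both numbers are positive by (7). So for large $k$ there is a solution, it converges to $(d_1(\mu),d_2(\mu))$, and $\lambda$ is a positive measure on $\Gamma$. Writing $\nu^i=\theta_i\nu^i_k$, we have

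$$\|\lambda-\mu\|+\|\nu^1\|+\|\nu^2\|\to0. \tag{11}$$

The *children* of $\mu$ are the good measures $\nu^1,\nu^2$ and the individual weighted atoms of $\lambda$. The latter are called *leaves*. The identity for $\Phi$ and (10) say that, summing over the children $\gamma$,

$$\sum_\gamma q_j(\gamma)=q_j(\mu),\qquad\sum_\gamma q_j(\gamma)\big(a_i(\gamma)-a_i(\mu)\big)=0\qquad(i,j=1,2). \tag{12}$$

*Step 3: Settling the debts.*

We construct numbers $\eta_i(\gamma)$ such that

$$\sum_\gamma q_j(\gamma)\eta_i(\gamma)=0,\qquad a_i(\nu^j)+\eta_i(\nu^j)\ge0\qquad(i,j=1,2), \tag{13}$$

$$\sum_{i=1}^2\int\big|U_i(f_i+\eta_i)-U_i(f_i)\big|\,d\lambda\to0. \tag{14}$$

For large $k$ the atom $\tau_k$ lies outside $\operatorname{supp}\mu$ and is one of the leaves. Set

$$\eta_1(\nu^2)=-a_1(\nu^2),\qquad\eta_2(\nu^j)=-a_2(\nu^j)\ \ (j=1,2),\qquad\eta_2(\tau_k)=-\theta_2ks_k,$$

and provisionally let all other values be zero. The inequalities in (13) hold, because $a_1(\nu^1)>0$.

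In the sum for $(i,j)=(2,1)$, the children $\nu^2$ and $\tau_k$ contribute $\theta_2$ and $-\theta_2$. Every other term of the four sums tends to zero, by (8), (9) and $r(-s_k)\to0$. Since $\mu$ is full, it has two atoms at which the vectors $(U_1'(f_1),U_2'(f_2))$ are linearly independent. At these two leaves we can therefore choose values of $\eta_i$ which tend to zero and make all four sums vanish.

These two leaves contribute $o(1)$ to (14). Once $1+\theta_2k\le k^2$, the leaf $\tau_k$ contributes at most $\theta_2U_2'(-k^2s_k)/U_1'(-s_k)\le\theta_2/k$. This proves (14).

*Step 4: The market.*

Fix $\varepsilon'>0$. Start from the given $\mu$ as root and repeat Steps 1–3 at every child which is not a leaf. Generation $n$ contains $2^n$ such inner nodes. At each of them take $k$ so large that the quantities in (11) and (14) are below $\varepsilon'4^{-n}$.

Let $\Omega$ be the countable set of all leaves, and let $\Lambda$ be their sum as a measure on $\Gamma$. By (11), $\|\Lambda-\mu\|\le2\varepsilon'$. Let $P$ be proportional to the masses of the leaves, and let $F=(F_1,F_2)$ be the location of a leaf. Then $w(F)\in L^1(P)$.

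Identify a node with the set of leaves below it. The norms of the inner nodes of generation $n+1$ add up to at most $\varepsilon'2^{-n}$. Hence, for every node $\gamma$, $\Phi(\gamma)$ is the sum of $\Phi$ over the leaves below $\gamma$. The probability $Q_j$ with density proportional to $U_j'(F_j)$ therefore satisfies

$$Q_j(\gamma)=q_j(\gamma)/q_j(\mu),\qquad E_{Q_j}[F_j]=x_j. \tag{15}$$

Put $T_n=T(1-2^{-n})$ and let generation $n$ be revealed at time $T_n$. When an inner node $\nu$ of generation $n$ is followed by its child $\gamma$, let $S$ jump at time $T_{n+1}$ by

$$\ell_\nu\,\big(a_1(\gamma)-a_1(\nu),\ a_2(\gamma)-a_2(\nu),\ \eta_1(\gamma),\ \eta_2(\gamma)\big).$$

Here $\ell_\nu>0$ is so small that these jumps have length at most $2^{-n}$. Otherwise $S$ is constant. By (12), (13) and (15), $S$ is a bounded martingale under both $Q_1$ and $Q_2$.

*Step 5: Optimality.*

Fix $i$ and $n$. Starting from $x_i$, hold $1/\ell_\nu$ units of stock $i$ at every inner node $\nu$ of generation at most $n$. In generation $n$ also hold $1/\ell_\nu$ units of stock $i+2$, and then stop trading. The wealth takes finitely many values, so this strategy is admissible.

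By (13) its terminal wealth dominates the variable $G_n$ which equals $F_i$ on leaves of generation at most $n$, equals $F_i+\eta_i$ on leaves of generation $n+1$, and vanishes elsewhere. By the choice in Step 4,

$$E|U_i(G_n)-U_i(F_i)|\le\frac{\varepsilon'2^{-n}}{\Lambda(\mathbb R^2)}+E\big[|U_i(F_i)|;\ \text{generation}>n+1\big]\to0.$$

So $F_i\in C_{U_i}(x_i)$. Now (15) and Lemma 2.3 (i) prove assertion (i).

*Step 6: Proof of (ii).*

Take $\Gamma=\mathbb R^2$, and call a full measure good if $d_2>0$. By (5) with $L=2$ we have $f_2^-U_1'(f_1)\le2w(f)$. Hence $d_2(\nu_k^2)\ge1-2\|\nu_k^2\|$, and $\nu_k^2$ is eventually good.

Repeat the construction without $\nu^1$, $\theta_1$, $\eta_1$ and the first equation of (10), and keep only stocks 2 and 4. The first identity in (12) is unaffected, as are all the statements for $i=2$. So $Q_1,Q_2\in\mathcal M^e$ and $F_2$ is optimal for agent 2. Let $F^\circ$ be the first coordinate of the leaf. The law of $(F^\circ,F_2)$ is $\Lambda/\Lambda(\mathbb R^2)$, which tends to $\mu$ in $\|\cdot\|$ as $\varepsilon'\to0$. ∎

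**Proof of Theorem 2.1** The implication (ii)⇒(i) is trivial.

(i)⇒(iii): Envy implies $w(F_1,F_2)\in L^1$. If (A) or (C) failed, Lemma 2.3 (ii) or Lemma 2.4 would give $E_{Q_1}[F_2]\le x_2=E_{Q_1}[F_1]$. The tangent inequality for $U_1$ at $F_1$ would then give $E[U_1(F_2)]\le E[U_1(F_1)]$.

(iii)⇒(ii): Choose a lottery $\nu$ of mass one with $(q_1a_2)(\nu)<-4\|\nu\|$. Put $x=a_2(\nu)<0$ and let $\pi$ be the second marginal of $\nu$. By (5),

$$4\|\nu\|<|x|\,q_1(\nu)\le2|U_1(x)|+2\|\nu\|.$$

Hence $\int U_1\,d\pi\ge-\|\nu\|>U_1(x)$. In particular, the mean of $\pi$ exceeds $x$. So $\mu_0=\delta_x\otimes\pi$ satisfies $a_2(\mu_0)=x$ and $d_2(\mu_0)>0$.

Adding a suitable atom to a full measure and normalizing gives a full probability measure $\mu^*$ with $a_2(\mu^*)=x$. For small $\varepsilon$, apply Proposition 2.5 (ii) to $(1-\varepsilon)\mu_0+\varepsilon\mu^*$. As $\varepsilon\to0$, the resulting laws $\mu'$ tend to $\mu_0$ in $\|\cdot\|$. Lemma 2.3 (i) and the bound $U_1(f_2)^-\le w(f)$ give

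$$\limsup_{\varepsilon\to0}u_1(x)\le U_1(x)<\int U_1\,d\pi\le\liminf_{\varepsilon\to0}E[U_1(F_2)].$$

For small $\varepsilon$ the market is regular for agent 1 by Lemma 2.3 (iii), and she envies agent 2. ∎

**Proof of Theorem 2.2** Again (ii)⇒(i) is trivial.

(i)⇒(iii): Since $F_1\le F_2$, we have $w(F_1,F_2)\in L^1$. If (A) or (C) fails, then

$$x_1=E_{Q_1}[F_1]\le E_{Q_1}[F_2]\le x_2.$$

If (B) fails, then

$$x_1\le E_{Q_2}[F_1]\le E_{Q_2}[F_2]=x_2.$$

In both cases $x_2\le x_1$ forces $x_1=x_2$ and $F_1=F_2$, so there is no domination.

(iii)⇒(ii): A lottery with $q_2a_1>\|\nu\|$ has $a_1>a_2$. This persists after adding a small multiple of a full measure on $\Gamma_=$. Now apply Proposition 2.5 (i). ∎

**Remark 2.6** On a finite probability space, $d_1$ and $d_2$ vanish for the joint law of two optimal wealths, because every martingale measure prices every attainable claim correctly. Our construction passes these two discrepancies to ever rarer events. This resembles the staircase laminates of Faraco [F03]. The additional difficulty here is Step 3, which ensures that each agent can approximate her own payoff with a finite credit line.

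## 3 Examples

For $n\ge1$ put

$$\rho(n)=\frac{U_1(n)+U_2(n)}{nU_1'(n)}\ \ge\ 1+r(n). \tag{16}$$

**Lemma 3.1** *For every reasonable $U_1$ there are a reasonable $U_2$, with $r(s)=e^{-s}$ for $s\ge0$, and numbers $1\le s_j\to\infty$ and $m_j>js_j$ such that*

$$U_2'(-js_j)\le\frac{U_1'(-s_j)}j,\qquad|U_2(-m_j)|\le2s_jU_1'(-s_j),\qquad r(-m_j)\ge j\rho(jm_j). \tag{17}$$

*In particular, $r(-s_j)\le1/j$ and $r(-m_j)\ge j$.*

**Proof** The requirement on $r$ defines $U_2$ on $\mathbb R_+$, and hence defines $\rho$. There $U_2$ is bounded and $AE_{+\infty}(U_2)=0$.

Choose $\sigma>0$ with $AE_{-\infty}(U_1)>1+2\sigma$. Integration gives $|U_1(-s)|\ge cs^{1+2\sigma}$ for some $c>0$ and all large $s$. Thus $U_1'(-s)/s^\sigma\to\infty$. For $s\ge0$ we set

$$U_2'(-s)=(1+s)^\sigma\kappa(s),$$

where $\kappa$ is continuous and nondecreasing with $\kappa(0)=U_1'(0)$. Any such $\kappa$ gives a utility function with $|U_2(-s)|\le(1+s)U_2'(-s)/(1+\sigma)$, which is therefore reasonable.

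Put $m_0=0$ and suppose that $\kappa$ is defined on $[0,m_{j-1}]$. Choose $s_j\ge m_{j-1}+1$ with

$$(1+js_j)^\sigma\kappa(m_{j-1})\le U_1'(-s_j)/j,$$

and keep $\kappa$ constant up to $js_j$. This gives the first inequality in (17), and $|U_2(-js_j)|\le s_jU_1'(-s_j)$.

Next choose $\kappa_j\ge\kappa(m_{j-1})$ exceeding $j\rho(jm)U_1'(-m)$ for all $m\in[js_j,js_j+1]$. Let $\kappa$ rise linearly to $\kappa_j$ on $[js_j,m_j]$, where $js_j<m_j\le js_j+1$. This gives the third inequality. The second holds if $m_j$ is close enough to $js_j$. ∎

The examples with continuous prices are built on trees of the following kind. A move from an inner node has two stages. First one of finitely many *branches* is selected. Then either play ends, or a *bet* with two outcomes and prescribed probabilities $\theta,1-\theta\in(0,1)$ is carried out. Each outcome is a leaf or an inner node. A strictly positive probability on the leaves is *fair* if it gives every bet its prescribed conditional probabilities.

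**Lemma 3.2** *Suppose that such a tree admits a fair probability, and let $P$ be a strictly positive probability on its leaves. There is a market with one bounded continuous stock, carrying a random leaf with law $P$, with the following properties. Generation $n$ is known at time $T_n$. Any stake in a bet, at the prescribed odds, is realized by a buy-and-hold position in the stock. For each fair $Q$, the function $Q/P$ of the leaf is the density of an element of $\mathcal M^e$.*

**Proof** Fix a fair $Q^0$. Take a Brownian motion $W$ and independent uniform variables $\xi_n$, where $\xi_n$ is revealed at the midpoint $T_n'$ of $[T_n,T_{n+1}]$. Use $\xi_n$ to select the branch according to $Q^0$. Let the first outcome of the bet occur if $W_{T_{n+1}}-W_{T_n'}$ lies below its $\theta$-quantile.

On $[T_n',T_{n+1}]$ the conditional probability $N$ of this event is a continuous martingale which starts at $\theta$ and ends in $\{0,1\}$. Put $dS=2^{-n}dN$ there, and keep $S$ constant when no bet is running. The resulting leaf has law $Q^0$.

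For a fair $Q$, the density process associated with $Q/Q^0$ has the same value at both outcomes of a bet. It is therefore constant while $S$ moves, and $S$ remains a martingale. Finally, take the measure with density $P/Q^0$ as the physical measure. ∎

**Theorem 3.3** *Let $U_1$ be reasonable, and let $U_2$ be as in Lemma 3.1. Let $x_2<x_1$.*

*(i) There is a market with four bounded stocks, regular for both agents, in which $F_1=F_2$ a.s.*

*(ii) If $AE_{+\infty}(U_1)>0$, there is such a market with a single bounded continuous stock.*

**Proof of (i)** The first inequality in (17) gives (A). The third gives (B) on $\Gamma_=$, by Proposition 4.1 below with $n=jm_j$. For (C) on $\Gamma_=$, take

$$\nu=\frac{\delta_{(-s_j,-s_j)}}{U_2'(-s_j)}+\frac{\delta_{(-m_j,-m_j)}}{U_2'(-m_j)}.$$

Then $-(q_1a_2)(\nu)\ge m_j/(2r(-s_j))$, while (4) gives

$$\|\nu\|\le C\Big(\frac{s_j}{r(-s_j)}+m_j\Big)\le\frac{2Cm_j}{j\,r(-s_j)}.$$

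It remains to find a full $\mu$ on $\Gamma_=$ with $a_i(\mu)=x_i$. This means that the integral of

$$\psi(s)=\big((s-x_1)U_1'(s),\ (s-x_2)U_2'(s)\big)$$

vanishes. The directions of $\psi(-s_j)$ and $\psi(-m_j)$ tend to $(-1,0)$ and $(0,-1)$, and both coordinates of $\psi(x_1+1)$ are positive. For large $j$ these three vectors generate $\mathbb R^2$ as a convex cone. So any full measure on $\Gamma_=$ can be corrected by adding three atoms. Now apply Proposition 2.5 (i).

**Proof of (ii)** The construction alternates between moves of the density $dQ_2/dQ_1$ and moves of the two wealths. In this respect it is a bi-martingale in the sense of [AH86].

*Step 1: The states.*

Since $AE_{+\infty}(U_1)>0$, the function $U_1$ is unbounded from above. We can therefore choose $n_j\ge jm_j$ with

$$U_1(n_j)\le Cn_jU_1'(n_j),\qquad|U_2(-m_j)|\le n_jU_1'(n_j).$$

In particular, $n_jU_1'(n_j)\to\infty$. The pairs of wealths at inner nodes other than the root will be of the form

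$$z_j^+=(n_j,-m_j)\qquad\text{or}\qquad z_j^-=(-s_j,-m_j).$$

For $(a,b)=z_j^\pm$ we have $|a|,|b|\ge1$, and $r(a)\to0$, $r(b)\to\infty$ as $j\to\infty$. By (4) and (17), with $C$ independent of $j$,

$$w(a,a)<C|a|U_1'(a),\qquad w(b,b)<C|b|U_2'(b), \tag{18}$$

$$U_1(a)^-+|U_2(b)|\le3\min\big\{|a|U_1'(a),\ |b|U_2'(b)\big\}. \tag{19}$$

*Step 2: The tree.*

An inner node $v$ carries a state $(a,b)$ with $D:=a-b>0$, and positive weights $q=(q_1,q_2)$. In generation $n\ge1$ we require

$$r(a)<\min\{q_2/q_1,\,2^{-n}\},\qquad r(b)>\max\{q_2/q_1,\,2^n\}. \tag{20}$$

Put

$$e(v)=q_1|a|+q_2|b|,\qquad h(v)=\frac{q_1}{U_1'(a)}+\frac{q_2}{U_2'(b)}.$$

Given such a node and a large $j$, define $\theta^\pm\in(0,1)$ and $g^\pm\in\mathbb R$ by

$$(a,b)=\theta^\pm z_j^\pm+(1-\theta^\pm)(g^\pm,g^\pm). \tag{21}$$

Thus $\theta^+=D/(n_j+m_j)$ and $\theta^-=D/(m_j-s_j)$. As $j\to\infty$,

$$\theta^\pm\to0,\quad\theta^+z_j^+\to(D,0),\quad\theta^-z_j^-\to(0,-D),\quad g^+\to b,\quad g^-\to a.$$

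By (20), eventually $r(g^-)<q_2/q_1<r(g^+)$. So we can write

$$q=q^++q^-,\qquad q^\pm=\pi^\pm\big(U_1'(g^\pm),U_2'(g^\pm)\big),\qquad\pi^\pm>0.$$

The node gets two branches, $+$ and $-$, each with a bet. The outcome of probability $\theta^\pm$ is an inner node $v^\pm$ with state $z_j^\pm$ and weights $\theta^\pm q^\pm$. The other outcome is a leaf with payoff $F=g^\pm$, mass $(1-\theta^\pm)\pi^\pm$ and weights $(1-\theta^\pm)q^\pm$.

We fix $j$ so large that $v^\pm$ satisfy (20) for generation $n+1$, and

$$\pi^++\pi^-\le2h(v),\qquad h(v^+)+h(v^-)\le h(v)/2, \tag{22}$$

$$\sum_\pm\pi^\pm w(g^\pm,g^\pm)\le Ce(v),\qquad e(v^+)+e(v^-)\le2^{1-n}(q_1+q_2)D. \tag{23}$$

All this is possible. The ratios $r(g^\pm)$ have positive finite limits, which gives (20). The left inequalities follow from $\pi^+\le q_2/U_2'(g^+)$, $\pi^-\le q_1/U_1'(g^-)$ and (18). We have $h(v^\pm)\to0$, because $\theta^\pm\to0$ and $n_jU_1'(n_j)\to\infty$. Finally, $q_1^+\le q_2/r(g^+)$ and $q_2^-\le q_1r(g^-)$ give

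$$\limsup_j e(v^+)\le Dq_2/r(b),\qquad\limsup_j e(v^-)\le Dq_1r(a),$$

and (20) yields the last inequality.

The root has state $(x_1,x_2)$ and only the branch $+$. We define $g^+$ by (21) and give the root the weights $q=q^+=(U_1'(g^+),U_2'(g^+))$. Since $g^+\to x_2$, its inner child satisfies (20) for large $j$.

*Step 3: The measures.*

Let $N_n$ be the set of inner nodes of generation $n$. By (21), $\sum_{N_n}(q_1+q_2)D$ does not depend on $n$. So (23) gives

$$\sum_{v\in N_n}e(v)=O(2^{-n}). \tag{24}$$

By (23) and (24), the masses of the leaves can be normalized to a probability $P$, and $w(F,F)\in L^1(P)$.

Give a leaf the state $(F,F)$. Then each of $q_1,q_2,q_1a,q_2b$ at a node equals its sum over the children. By (24), the total contribution of $N_n$ to these sums tends to zero. Hence the probability $Q_i$ with density proportional to $U_i'(F)$ gives each node a mass proportional to $q_i$, and $E_{Q_i}[F]=x_i$. Both $Q_1$ and $Q_2$ are fair. We take the market of Lemma 3.2.

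*Step 4: Optimality.*

By (21), agent $i$ can bet so that her wealth at each node is the $i$-th coordinate of its state. Stopping at $T_n$ gives a bounded wealth process. Its terminal value dominates the variable $G_n^i$ which equals $F$ if a leaf has been reached, and which on a node of $N_n$ equals $\min\{a,0\}$ for $i=1$ and $b$ for $i=2$.

By (22), the leaves below $v$ have total mass at most $4h(v)$. By (19),

$$h(v)\big(U_1(a)^-+|U_2(b)|\big)\le3e(v).$$

So (24) and the integrability of $U_i(F)$ give $U_i(G^i_n)\to U_i(F)$ in $L^1(P)$. By Lemma 2.3 (i), $F$ is optimal for both agents. ∎

**Corollary 3.4** *For every agent $(U_1,x)$ and every $c>0$ there are an agent $(U_3,x)$ and a market with bounded stocks, regular for both, in which the optimal wealths satisfy $F_3=F_1+c$ a.s. In this market no set of terminal wealths has both $F_1$ and $F_3$ as maximizers of the respective expected utilities.*

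**Proof** Apply Theorem 3.3 with $x_1=x$ and $x_2=x-c$. The function $U_3(s)=U_2(s-c)-U_2(-c)$ is reasonable, and $C_{U_3}(x)=C_{U_2}(x-c)+c$. ∎

The assumption on $U_1$ in Theorem 3.3 (ii) cannot simply be dropped.

**Proposition 3.5** *Let $U_1(s)=1-e^{-s}$ and let $U_2$ be reasonable. If $S$ is continuous and the market is regular for both agents, then agent 2 does not dominate agent 1.*

**Proof** Suppose that $F_1\le F_2$. By Theorem 2.2 we may assume (A). So $U_2'(-n)\le e^{n/4}$ along some sequence of real numbers $n\uparrow\infty$. For $n>x_1$ in this sequence, let $A_n$ be the event that $X^1$ reaches $n$. These events decrease to a null set.

When stopped at level $n$, the process $X^1$ is bounded from above, so it is a $Q_2$-submartingale. Hence

$$x_1\le E_{Q_2}[F_1;A_n^c]+nQ_2(A_n). \tag{25}$$

Put $Y=n-F_1$. Optional stopping under $Q_1$ gives $E[Ye^Y;A_n]=0$. As $e^y\le1+ye^y$, we get $E[e^Y;A_n]\le1$, and thus $P(A_n\cap\{F_2<n/2\})\le e^{-n/2}$. Distinguishing whether or not $-n<F_2<n/2$, we obtain

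$$nE[U_2'(F_2);A_n]\le ne^{-n/4}+2E[w_2(F_2);A_n]\to0.$$

Since $F_1^+\in L^1(Q_2)$, (25) yields $x_1\le E_{Q_2}[F_1]\le E_{Q_2}[F_2]=x_2$. This excludes domination. ∎

Envy needs neither jumps nor unusual utility functions. Say that $U$ is *of power type* $(p,\alpha)$, where $p>1>\alpha$, if $U'(-s)/s^{p-1}$ and $U'(s)/s^{\alpha-1}$ have positive finite limits as $s\to\infty$. Such a $U$ is reasonable, with $AE_{-\infty}(U)=p$.

**Proposition 3.6** *Let $U_i$ be of power type $(p_i,\alpha_i)$ with $p_2<p_1$. For every sufficiently negative common endowment there is a market with one bounded continuous stock, regular for both agents, in which agent 1 envies agent 2.*

**Proof** Choose $\beta>1$ with

$$\max\{\beta^{p_2-1},\beta^{p_1-p_2}\}<2<\beta^{p_1-1}.$$

Let the endowment be $-b\le-1$, and put $b_k=b\beta^k$. The constants below, including those implicit in $\asymp$, do not depend on $b$ or $k$.

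Node $k\ge0$ has two branches. On the first, play ends with $F=-b_k$. The second is a bet, which leads with probability $1/\beta$ to node $k+1$ and otherwise to a leaf with $F=0$. Let $Q_2$ be the fair probability which always selects the first branch with probability $1/2$. Define $P$ by requiring $dP/dQ_2$ to be proportional to $1/U_2'(F)$, and apply Lemma 3.2. Then

$$P(\text{node }k)\asymp(2\beta)^{-k},\qquad P(F=-b_k)\asymp(2\beta)^{-k}b_k^{1-p_2}.$$

It follows that $w_2(F)\in L^1$, and $E_{Q_2}[F]=-b$. Bet so that the wealth at node $k$ is $-b_k$, and stop at node $n$. Since $(2\beta)^{-n}b_n^{p_2}\to0$, these strategies show that $F\in C_{U_2}(-b)$. Thus $F=F_2$. Moreover,

$$E[U_1(F_2)]\ge-C\sum_k(2\beta)^{-k}b_k^{1+p_1-p_2}\ge-Cb^{1+p_1-p_2}. \tag{26}$$

Now consider the fair probability which selects the first branch at node $k$ with probability $2^{-k-1}b_k^{1-p_2}$. Its density satisfies $Z\asymp1$ on $\{F<0\}$, and $Z\asymp2^k$ on the zero leaf of node $k$. With $p'=p_1/(p_1-1)$ we have $2^{p'-1}<\beta$, so $E[Z^{p'}]\le C$.

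For $y\ge1$ define $F^\circ$ by $U_1'(F^\circ)=yZ$. As $Z$ is bounded away from zero, $w_1(F^\circ)\le C(yZ)^{p'}$. Lemma 2.3 (i) gives $u_1(-b)\le Cy^{p'}-by$. Taking for $y$ a small multiple of $b^{p_1-1}$, we get $u_1(-b)\le-cb^{p_1}$ for some $c>0$ and all large $b$. Since $p_2>1$, this is eventually smaller than the bound in (26). Regularity for agent 1 follows from Lemma 2.3 (iii). ∎

**Remark 3.7** Theorems 2.1 and 2.2 concern the class of all locally bounded price processes. Theorem 3.3 (i) and Proposition 3.5 show that the criterion for domination changes when only continuous prices are allowed. We have not determined the exact criterion for that smaller class.

## 4 The growth conditions

**Proposition 4.1** *With $\rho$ as in (16), the following are equivalent.*

*(i) Condition (B) holds on $\Gamma_=$.*

*(ii) Condition (B) holds on $\Gamma_\le$.*

*(iii) For every $K>1$,*

$$\limsup_{n\to\infty}\ \frac1{\rho(n)}\max_{|s|\le n/K}r(s)=\infty.$$

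**Proof** The implication (i)⇒(ii) is trivial.

(ii)⇒(iii): If (iii) fails, there are $K\ge2$ and $c$ such that $r(s)\le c\rho(n)$ whenever $n\ge1$ and $|s|\le n/K$. Let $\nu=\pi\delta_f+\pi'\delta_g$ be a lottery on $\Gamma_\le$, labelled so that $f_1\le a\le g_1$, where $a=a_1(\nu)$. We show that $aq_2(\nu)\le C\|\nu\|$. This is clear for $a\le1$, so let $a>1$.

At $g$ we have $aU_2'(g_2)\le g_2U_2'(g_2)\le w(g)$. If $|f_2|\ge a/K$, then also $aU_2'(f_2)\le Kw(f)$.

Otherwise $f_1\le f_2\le a/2$ and $|f_2|\le g_1/K$. The definition of $a$ gives $a\pi U_1'(f_1)\le2\pi'g_1U_1'(g_1)$. Therefore

$$a\pi U_2'(f_2)\le c\rho(g_1)\,a\pi U_1'(f_1)\le2c\pi'\big(U_1(g_1)+U_2(g_1)\big)\le2c\pi'w(g).$$

So (B) fails on $\Gamma_\le$.

(iii)⇒(i): Given $K\ge2$, choose $n\ge K$ and $|s|\le n/K$ with $r(s)\ge K\rho(n)$. Let

$$\nu=\frac{\delta_{(s,s)}}{U_1'(s)}+\frac{\delta_{(n,n)}}{U_1'(n)}.$$

Then $a_1(\nu)\ge n/4$ and $q_2(\nu)\ge r(s)$. By (4), the second atom contributes at most $Cn\rho(n)$ to $\|\nu\|$. So does the first if $s\ge1$. If $s\le1$, the first contributes at most $C(1+|s|)r(s)$. Hence $\|\nu\|\le Cnr(s)/K$, and $K$ was arbitrary. ∎

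**Proposition 4.2** *If $U_2$ is bounded from above, or if $U_1'(-2s)=O(U_1'(-s))$ as $s\to\infty$, then (C) holds on $\Gamma_\le$. For such pairs, envy is possible if and only if (A) holds. Domination is possible if and only if both (A) and Proposition 4.1 (iii) hold.*

**Proof** For $1\le s\le m$ and $z\ge0$ consider

$$\nu=\frac1{U_1'(-s)}\Big(\delta_{(-s,z)}+\frac{(2z+m)U_2'(z)}{mU_2'(-m)}\,\delta_{(-m,-m)}\Big).$$

Then $a_2(\nu)=-m/2$ and $q_1(\nu)\ge1$. By (4),

$$\|\nu\|\le Cs+\frac{w_2(z)+C(2z+m)U_2'(z)\big(1+1/r(-m)\big)}{U_1'(-s)}.$$

If $U_2$ is bounded from above, then $zU_2'(z)\to0$ as $z\to\infty$. Taking $s=1$ and $z$ large makes $\|\nu\|$ bounded independently of $m$.

Under the second assumption take $z=0$ and $s=m/K$. Then $U_1'(-m)/U_1'(-s)$ stays bounded as $m\to\infty$, so $\limsup_{m\to\infty}\|\nu\|/m\le C/K$.

In both cases (C) follows. The remaining assertions follow from Theorems 2.1 and 2.2. ∎

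In the next statement, "possible" means possible for some endowments and some market which is regular for both agents.

**Corollary 4.3**

*(i) If one agent is everywhere at least as risk averse as the other, in the sense that $r$ is monotone, then domination is impossible.*

*(ii) If $U_i$ is of power type $(p_i,\alpha_i)$ for $i=1,2$, then domination is impossible. Envy by agent 1 is possible if and only if $p_2<p_1$.*

*(iii) If $U_1(s)=1-e^{-s}$ and $U_2$ is of power type $(p,\alpha)$, then agent 2 cannot dominate agent 1. Envy by agent 1 is possible if and only if $\alpha<0$.*

**Proof** By (16) and Proposition 4.1, (B) fails on $\Gamma_\le$ whenever

$$r(s)\le C(1+r(n))\qquad\text{for }|s|\le n. \tag{27}$$

(i) If $r$ increases, (27) holds. If $r$ decreases, (A) fails.

(ii) Condition (A) is equivalent to $p_2<p_1$, and in that case (27) holds. Now use Proposition 4.2.

(iii) Here (A) and (27) hold. If $\alpha<0$, then $U_2$ is bounded from above and Proposition 4.2 applies.

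Let $\alpha\ge0$. We show that (C) fails on $\mathbb R^2$. Take a lottery $\nu=\pi\delta_f+\pi'\delta_g$ with $a_2(\nu)=-b$, labelled so that $g_2=-m\le-b\le f_2$. We may assume $b\ge1$. By (5) with $L=4$,

$$bq_1(\nu)\le(\pi+\pi')\,be^{b/4}+4\|\nu\|.$$

At an atom whose second coordinate is at most $-b/2$ we have $be^{b/4}\le4e^{b/2}\le4w$. This covers $g$, and it covers $f$ unless $f_2>-b/2$.

In that remaining case $(f_2+b)U_2'(f_2)$ is bounded away from zero, because $\alpha\ge0$. The definition of $b$ gives

$$\pi(f_2+b)U_2'(f_2)\le\pi'mU_2'(-m).$$

Hence $\pi\le C\pi'm^p$, and

$$\pi be^{b/4}\le C\pi'm^{p+1}e^{m/4}\le C\pi'w(g).$$

So $bq_1(\nu)\le C\|\nu\|$ in all cases, and Theorem 2.1 excludes envy. ∎
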